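# Global convergence and the choice of the vector parameter in modified quasi-Newton equations

Claude

*Autonomous unpublished manuscript*

**Abstract**

The modified quasi-Newton equation of Zhang and Xu contains a free vector $u$, and its curvature estimate is the same for every $u$. We ask which choices preserve the global convergence of the BFGS method on convex functions. We settle this for all continuous rules that compute $u$ from the step, gradients and function values of the current iteration and are invariant under affine changes of variables and scaling of the objective. With Wolfe line searches and the safeguard of Zhang and Xu, in every dimension $n\ge2$, the gradient difference $u=y_k$ is the only such rule that converges on all smooth convex functions with bounded level sets. For every other rule, and also for $u=g_{k+1}$, there is a convex $C^\infty$ function on which suitable Wolfe steps lead to a nonstationary point. For $u=g_k$ and a safeguard constant of at most $0.02$, failure occurs in the plane even with exact line searches and any positive-definite update. It occurs from suitable starting data on a convex quartic polynomial, and from an open set of starting data on another convex $C^\infty$ function.

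*Keywords:* Modified quasi-Newton equation; BFGS update; Affine invariance; Global convergence; Convex function

## 1. Introduction

We study quasi-Newton methods for the problem

$$\min f(x),\quad x\in\mathbb R^n,$$

where $n\ge2$ and $f$ is convex and twice continuously differentiable, with gradient $g$ and Hessian $G$. From a point $x_0$ and a symmetric positive-definite matrix $B_0$, such a method computes $x_{k+1}=x_k+\alpha_ks_k$, where $B_ks_k=-g_k$ and $\alpha_k>0$. Put $\delta_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$. Zhang and Xu [15] replaced the usual equation $B_{k+1}\delta_k=y_k$ by

$$B_{k+1}\delta_k=\hat y_k,\qquad \hat y_k=y_k+\frac{\theta_k}{\delta_k^{\mathrm T}u}\,u,\qquad \theta_k=6(f_k-f_{k+1})+3(g_k+g_{k+1})^{\mathrm T}\delta_k, \tag{1}$$

in which $u$ is arbitrary subject to $\delta_k^{\mathrm T}u\ne0$. The corresponding BFGS update is

$$B_{k+1}=B_k-\frac{B_k\delta_k\delta_k^{\mathrm T}B_k}{\delta_k^{\mathrm T}B_k\delta_k}+\frac{\hat y_k\hat y_k^{\mathrm T}}{\delta_k^{\mathrm T}\hat y_k}. \tag{2}$$

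The steps satisfy the Wolfe conditions

$$f_{k+1}\le f_k+\rho\,g_k^{\mathrm T}\delta_k,\qquad g_{k+1}^{\mathrm T}\delta_k\ge\sigma\,g_k^{\mathrm T}\delta_k,\qquad 0<\rho<\tfrac12,\quad \rho<\sigma<1. \tag{3}$$

To keep $B_{k+1}$ positive definite, $\hat y_k$ is formed with

$$\max\{\theta_k,\ (\varepsilon-1)\delta_k^{\mathrm T}y_k\},\qquad 0<\varepsilon<1, \tag{4}$$

in place of $\theta_k$. We call (1)–(4) the *modified BFGS method*. The experiments in [15] use $\rho=0.01$, $\sigma=0.9$ and $\varepsilon=10^{-4}$.

Four choices of $u$ are named in [15]. The choice $u=\delta_k$ comes from [14] and is not affine invariant. The choice $u=y_k$ gives the update of Biggs [2]. The remaining two, $u=g_k$ and $u=g_{k+1}$, are invariant like $u=y_k$. Zhang and Xu recommend $u=y_k$, referring to a technical report that we have not seen, but the theorems of [15] do not single it out. The curvature $\delta_k^{\mathrm T}\hat y_k$ is independent of $u$, and local superlinear convergence is proved whenever

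$$|u^{\mathrm T}\delta_k|\ge\varrho\,\|u\|\,\|\delta_k\|\quad\text{for a fixed }\varrho>0. \tag{5}$$

For the usual BFGS method, Powell [9] proved global convergence on convex functions with bounded level sets; see [4] for a recent quantitative version. Positive results for methods that use function values can be found in [1,8,11,12]. Yuan and Byrd [13] built other updates from the same curvature estimate and proved convergence under restrictions on their parameters. The smooth counterexamples for BFGS in [3,7,10] are nonconvex, and the recent nonconvergence result [6] concerns the DFP update. We know of no earlier smooth convex counterexample for (1)–(4), and of no necessary condition on $u$.

Our purpose is to determine the invariant choices of $u$ for which Powell's theorem remains true. Section 2 shows that an invariant rule based on the current iteration is described by one scalar function $h$, with $h\equiv0$ giving $u=y_k$. Section 3 collects sufficient conditions for convergence. Section 4 contains the main result: among continuous invariant rules, Powell's theorem holds if and only if $h\equiv0$. Section 5 shows that $u=g_k$ also fails with exact line searches, and that this failure can persist under perturbation of the starting data. As in [3,7,10], we often prescribe the iteration first and fit a function to it afterwards. All norms are Euclidean.

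## 2. Deriving the invariant quasi-Newton equations

For a step satisfying (3), define

$$\Delta_k=-g_k^{\mathrm T}\delta_k>0,\qquad \lambda_k=\frac{g_{k+1}^{\mathrm T}\delta_k}{g_k^{\mathrm T}\delta_k},\qquad \pi_k=\frac{f_k-f_{k+1}}{\Delta_k}.$$

Then $\delta_k^{\mathrm T}y_k=(1-\lambda_k)\Delta_k>0$ and $\theta_k=3(2\pi_k-1-\lambda_k)\Delta_k$. Integration by parts gives

$$\theta_k=\int_0^1(6t-3)\,\delta_k^{\mathrm T}G(x_k+t\delta_k)\delta_k\,\mathrm dt. \tag{6}$$

Convexity therefore implies $|\theta_k|<3\delta_k^{\mathrm T}y_k$, that is, $\lambda_k<\pi_k<1$. Hence $(\lambda_k,\pi_k)$ lies in the convex set

$$\mathcal D=\{(\lambda,\pi):\ \lambda\le\sigma,\ \pi\ge\rho,\ \lambda<\pi<1\}.$$

Equation (1) does not change when $u$ is multiplied by a nonzero scalar, so we normalize $u$ by $\delta_k^{\mathrm T}u=\delta_k^{\mathrm T}y_k$. A *rule* is a function $u=U(\delta_k,g_k,g_{k+1},f_k-f_{k+1})$, defined for all data with $\Delta_k>0$ and $(\lambda_k,\pi_k)\in\mathcal D$. It is *invariant* if

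$$U\big(S^{-1}\delta_k,\ cS^{\mathrm T}g_k,\ cS^{\mathrm T}g_{k+1},\ c(f_k-f_{k+1})\big)=cS^{\mathrm T}U(\delta_k,g_k,g_{k+1},f_k-f_{k+1})$$

for all nonsingular $S$ and all $c>0$. With such a rule, the method behaves identically on $f(x)$ and on $cf(Sx+b)$ when the starting data are transformed accordingly.

**Proposition 2.1.** *A rule is invariant if and only if*

$$u=y_k+h(\lambda_k,\pi_k)\,(g_{k+1}-\lambda_kg_k) \tag{7}$$

*for some function $h:\mathcal D\to\mathbb R$.*

**Proof.** The numbers $\lambda_k$ and $\pi_k$ are unchanged by the transformations, so (7) is invariant.

Conversely, let $z=g_{k+1}-\lambda_kg_k$, so that $z^{\mathrm T}\delta_k=0$. If $z\neq0$, then $g_k$ and $z$ are independent, and we can choose $S$ and $c$ to make $\delta_k=e_1$, $g_k=-e_1$ and $z=e_2$. The transformed data depend only on $(\lambda_k,\pi_k)$. They are fixed by $\operatorname{diag}(1,1,-1,\dots,-1)$, so $u$ lies in the span of $e_1$ and $e_2$. Since $u-y_k$ is orthogonal to $\delta_k$, we obtain (7). If $z=0$, the same argument with $\operatorname{diag}(1,-1,\dots,-1)$ gives $u=y_k$. □

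We call an invariant rule *continuous* if $h$ is continuous. For rule (7), equations (1) and (4) become

$$\hat y_k=\beta_k\big[y_k+\tau_k(g_{k+1}-\lambda_kg_k)\big],\qquad \beta_k=\max\Big\{1+\frac{\theta_k}{\delta_k^{\mathrm T}y_k},\ \varepsilon\Big\},\qquad \tau_k=\frac{\beta_k-1}{\beta_k}\,h(\lambda_k,\pi_k). \tag{8}$$

Both $\beta_k$ and $\tau_k$ are functions of $(\lambda_k,\pi_k)$. A fixed combination $u=c_0g_k+c_1g_{k+1}$ corresponds to

$$h=-\frac{c_0+c_1}{c_0+c_1\lambda}, \tag{9}$$

and is defined wherever the denominator is nonzero. Thus $y_k$, $g_k$ and $g_{k+1}$ give $h=0$, $h=-1$ and $h=-1/\lambda$, respectively.

## 3. Sufficient conditions for global convergence

We use the following assumption.

**(C)** *The function $f$ is convex and twice continuously differentiable, and $\Omega=\{x:f(x)\le f(x_0)\}$ is bounded.*

We say that a run *converges* if it stops with $g_k=0$ or if $f_k\to\min f$. The next lemma is Powell's trace and determinant argument [9], included for completeness.

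**Lemma 3.1.** *Under (C), a run of the modified BFGS method converges if $\|\hat y_k\|^2/\delta_k^{\mathrm T}\hat y_k$ is bounded.*

**Proof.** Taking traces in (2) and summing gives

$$\operatorname{tr}B_K+\sum_{k<K}\frac{\alpha_k\|g_k\|^2}{\Delta_k}=\mathrm O(K).$$

In particular, $\det B_K=\mathrm O(K^n)$. On the other hand,

$$\frac{\det B_{k+1}}{\det B_k}=\frac{\delta_k^{\mathrm T}\hat y_k}{\alpha_k\Delta_k}\ge\frac{\varepsilon(1-\sigma)}{\alpha_k}.$$

Hence $\prod_{k<K}\alpha_k\ge c^{2K}$ for some $c>0$, and so $\sum_{k<K}\sqrt{\alpha_k}\ge cK$. By (3), $\sum\Delta_k<\infty$, and the Cauchy–Schwarz inequality gives $\sum_{k<K}\sqrt{\alpha_k}\,\|g_k\|=\mathrm O(\sqrt K)$. Therefore $\liminf\|g_k\|=0$. The conclusion follows because $f$ is convex, $\Omega$ is bounded and $f_k$ decreases. □

**Theorem 3.2.** *Under (C), the modified BFGS method converges in each of the following cases:*

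(a) *$u=y_k$;*

(b) *$u$ satisfies (5), as $u=\delta_k$ does;*

(c) *$u$ is given by a continuous invariant rule, and $G$ is positive definite and Lipschitz continuous on $\Omega$.*

**Proof.** Let $\|G\|\le L$ on $\Omega$. Then $\|y_k\|^2\le L\delta_k^{\mathrm T}y_k$, and $\delta_k^{\mathrm T}\hat y_k\ge\varepsilon\delta_k^{\mathrm T}y_k$ by (4). Since $|\theta_k|<3\delta_k^{\mathrm T}y_k$, we have $\|\hat y_k\|\le4\|y_k\|$ in case (a) and $\|\hat y_k\|\le(1+3/\varrho)\|y_k\|$ in case (b). So Lemma 3.1 applies.

In case (c), let $m>0$ be a lower bound for the eigenvalues of $G$ on $\Omega$. By Taylor's theorem, both $(1-\pi_k)\Delta_k$ and $(\pi_k-\lambda_k)\Delta_k$ are at least $m\|\delta_k\|^2/2$, whereas $(1-\lambda_k)\Delta_k\le L\|\delta_k\|^2$. Thus

$$\min\{1-\pi_k,\ \pi_k-\lambda_k\}\ge\frac{m}{2L}(1-\lambda_k).$$

It follows that $(\lambda_k,\pi_k)$ stays in a compact subset of $\mathcal D$, so $h(\lambda_k,\pi_k)(g_{k+1}-\lambda_kg_k)$ is bounded. By (6) and Lipschitz continuity, $\theta_k=\mathrm O(\|\delta_k\|^3)$, and hence $\beta_k-1=\mathrm O(\|\delta_k\|)$. Now (8) gives $\|\hat y_k\|=\mathrm O(\|\delta_k\|)$, while $\delta_k^{\mathrm T}\hat y_k\ge\varepsilon m\|\delta_k\|^2$. Lemma 3.1 applies again. □

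Cases (a) and (b) are routine extensions of Powell's theorem (compare [1,12]), and we claim no novelty for them.

## 4. Nonconvergence for the other invariant rules

In this section $x=(\xi,\eta)^{\mathrm T}\in\mathbb R^2$, and near the iterates the objective has the form

$$f(x)=\eta+\varphi(\xi). \tag{10}$$

The vector $y_k$ then has no $\eta$-component, but $\hat y_k$ has one when $\tau_k\ne0$. A very short step can therefore create a large false curvature in the $\eta$-direction. We shall renew this curvature at every second step.

Fix an even function $\psi\in C^\infty(\mathbb R)$ with $0\le\psi\le1$ that equals $1$ on $[-\frac12,\frac12]$ and vanishes outside $[-1,1]$. A *bump* with centre $c$, radius $R$ and mass $Y>0$ is the multiple of $\psi((\xi-c)/R)$ whose integral is $Y$.

**Lemma 4.1.** *Let $\varphi''$ be a sum of bumps whose masses and radii satisfy $\sum_iY_iR_i^{-p}<\infty$ for every $p\ge1$. Then on any given ball, (10) coincides with a convex $C^\infty$ function that has bounded level sets.*

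**Proof.** The series for $\varphi''$ and all its differentiated series converge uniformly, so $\varphi$ is convex and $C^\infty$. Add $\chi(\|x\|^2)$, where $\chi$ is smooth, convex, nondecreasing, nonconstant and zero on a sufficiently long initial interval. This term vanishes on the ball and grows at least quadratically, while (10) is bounded below by an affine function. □

By (6), if the centre of mass of $\varphi''$ between $\xi_k$ and $\xi_{k+1}$ is $\xi_k+\bar t\,(\xi_{k+1}-\xi_k)$, then

$$\theta_k/\delta_k^{\mathrm T}y_k=6\bar t-3. \tag{11}$$

We next reduce update (2) to a scalar recurrence. Write

$$g_k=(q_k,1)^{\mathrm T},\qquad \delta_k=\ell_k(1,-m_k)^{\mathrm T},\qquad v_k=(m_k,1)^{\mathrm T},\qquad d_k=m_k-q_k,$$

where $\ell_k\ne0$. Then $\Delta_k=\ell_kd_k$ and $q_{k+1}-q_k=(1-\lambda_k)d_k$. The first two terms of (2) form a positive semidefinite matrix of rank one that annihilates $\delta_k$. We write it as $(\kappa_k/\Delta_k)v_kv_k^{\mathrm T}$, which defines $\kappa_k>0$. Finally, put

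$$a_k=1+\lambda_k\tau_k,\qquad b_k=\beta_k(1-\lambda_k),\qquad N_k=a_k^2b_k+\kappa_k\lambda_k^2>0,\qquad Z_k=a_kb_k\tau_k+\kappa_k\lambda_k.$$

**Lemma 4.2.** *If $Z_k\neq0$, then the next step also has the form $\ell_{k+1}(1,-m_{k+1})^{\mathrm T}$, and*

$$d_{k+1}=\frac{N_k}{Z_k}\,d_k,\qquad \ell_{k+1}=\frac{\kappa_{k+1}}{Z_k}\,\ell_k. \tag{12}$$

*Every value $\kappa_{k+1}>0$ is obtained from some step length $\alpha_{k+1}>0$.*

**Proof.** We omit the index $k$ and set $p=de_1+\tau v$. Since $g_k=v-de_1$ and $g_{k+1}=v-\lambda de_1$, equation (8) gives $\hat y=bp$ and $\delta^{\mathrm T}\hat y=b\Delta$. Also $g_{k+1}=av-\lambda p$. Let

$$\nu=abp+\kappa\lambda v=Zv+abd\,e_1.$$

Expanding both sides shows that

$$B_{k+1}=\frac{\kappa vv^{\mathrm T}+bpp^{\mathrm T}}{\Delta}=\frac{\kappa b\,g_{k+1}g_{k+1}^{\mathrm T}+\nu\nu^{\mathrm T}}{N\Delta}.$$

This matrix is positive definite, so $g_{k+1}$ and $\nu$ are independent. Therefore $B_{k+1}s_{k+1}=-g_{k+1}$ forces $\nu^{\mathrm T}s_{k+1}=0$. Hence $v_{k+1}=\nu/Z$ and

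$$d_{k+1}=\frac{abd}{Z}+\lambda d=\frac{Nd}{Z}.$$

The next update removes exactly the term in $g_{k+1}g_{k+1}^{\mathrm T}$, so $\kappa_{k+1}/\Delta_{k+1}=Z^2/(N\Delta)$. Substituting $\Delta_{k+1}=\ell_{k+1}d_{k+1}$ gives the second formula in (12). The last assertion holds because $\Delta_{k+1}$ is a positive multiple of $\alpha_{k+1}$. □

The following lemma shows that one pair $(\lambda,\pi)$ with a small nonzero value of $\tau$ is enough to cause failure.

**Lemma 4.3.** *Suppose that $h$ is defined at $(\lambda,(1+\lambda)/2)$ for all small $\lambda\ne0$, and at a point $(\lambda_*,\pi_*)\in\mathcal D$ where the value $\tau_*$ given by (8) satisfies*

$$0<(1+|\lambda_*|)\,|\tau_*|\le\frac1{200}. \tag{13}$$

*Then there are a convex $f\in C^\infty(\mathbb R^2)$ with bounded level sets and a run of the modified BFGS method whose iterates tend to a nonstationary point. The odd steps have $(\lambda_k,\pi_k)=(\lambda_*,\pi_*)$. The even steps have $\theta_k=0$, and $|\lambda_k|$ can be made uniformly as small as desired on them.*

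**Proof.** *The data.* Let $a_*$ and $b_*$ be the values of $a_k$ and $b_k$ at $(\lambda_*,\pi_*)$. By (13), $a_*\ge\frac12$. Put

$$\varsigma=\operatorname{sgn}\tau_*,\qquad Z_*=a_*b_*|\tau_*|,\qquad t_j=2^{-j}t_0,$$

where $t_0>0$ will be taken sufficiently small. We prescribe

$$\begin{aligned}
\lambda_{2j}&=\varsigma t_j,& \pi_{2j}&=\tfrac12(1+\lambda_{2j}),& \kappa_{2j}&=t_j^{-2},\\
\lambda_{2j+1}&=\lambda_*,& \pi_{2j+1}&=\pi_*,& \kappa_{2j+1}&=Z_*t_j/16.
\end{aligned}$$

Since $\rho<\frac12$, all pairs $(\lambda_k,\pi_k)$ lie in $\mathcal D$ when $t_0$ is small. Start from

$$x_0=0,\qquad q_0=0,\qquad d_0=\ell_0=1,\qquad B_0=\kappa_0v_0v_0^{\mathrm T}+g_0g_0^{\mathrm T}.$$

Define $d_k$ and $\ell_k$ by (12). These determine $q_k$, $m_k$ and $x_k$.

On even steps $\tau_{2j}=0$, $N_{2j}=2-\lambda_{2j}$ and $Z_{2j}=\varsigma/t_j$. On odd steps, for small $t_0$,

$$\tfrac12Z_*\le\varsigma Z_{2j+1}\le2Z_*,\qquad a_*^2b_*\le N_{2j+1}\le2a_*^2b_*.$$

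Thus $d_{2j}$ and $\ell_{2j}$ are positive, and

$$\ell_{2j+1}=\frac{\varsigma Z_*t_j^2}{16}\,\ell_{2j},\qquad \frac18\le\frac{\ell_{2j+2}}{\ell_{2j}}\le\frac12,$$

$$d_{2j+1}=\varsigma t_j(2-\lambda_{2j})\,d_{2j},\qquad \frac1{4|\tau_*|}\le\frac{d_{2j+2}}{|d_{2j+1}|}\le\frac{4a_*}{|\tau_*|}.$$

Let $Y_k=|q_{k+1}-q_k|=(1-\lambda_k)|d_k|$. The numbers $|\ell_k|$ lie between two decreasing geometric sequences, whereas $Y_k$ decays faster than every geometric sequence. Consequently

$$\sum_kY_k|\ell_k|^{-p}<\infty\quad\text{for every }p. \tag{14}$$

The sequences $q_k$ and $m_k$ are bounded, so $x_k$ converges. Using (13) and decreasing $t_0$ if necessary, we also have

$$|\ell_{2j+1}|\le\tfrac1{10}\min\{\ell_{2j},\ell_{2j+2}\},\qquad Y_{2j+1}\le\tfrac1{25}\min\{Y_{2j},Y_{2j+2}\}. \tag{15}$$

*The function.* Let $I_k$ be the interval with endpoints $\xi_k$ and $\xi_{k+1}$. If $\varsigma=1$, these intervals have disjoint interiors. If $\varsigma=-1$, then $I_{2j+1}=I_{2j}\cap I_{2j+2}$, and by (15) there are no other overlaps.

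Let $\bar t_*\in(0,1)$ correspond to $(\lambda_*,\pi_*)$ through (11), and fix $0<\omega<\min\{\bar t_*,1-\bar t_*,\frac1{10}\}$. For odd $k$, take a bump with mass $Y_k$, centre $\xi_k+\bar t_*\ell_k$ and radius $\omega|\ell_k|$.

For even $k$, the odd bumps put a mass of at most $2Y_k/25$ into $I_k$. Add one bump of radius $\omega\ell_k$ so that the total mass in $I_k$ becomes $Y_k$ and the centre of mass becomes the midpoint. Its centre is within $\ell_k/23$ of the midpoint, so it lies in $I_k$ and meets no other interval.

Let $\varphi''$ be the sum of all these bumps, with $\varphi'(0)=0$. By (14) and Lemma 4.1, there is a convex $C^\infty$ function $f$ with bounded level sets that equals (10) on a ball containing all $x_k$ and their limit in its interior.

The masses give $\varphi'(\xi_k)=q_k$. By (11), the centres of mass give the prescribed $\theta_k$, and hence the prescribed $\pi_k$. Every step therefore satisfies (3), and induction with Lemma 4.2 shows that $\{x_k\}$ is a run of the method. At its limit, the second component of the gradient is $1$. □

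We can now state the main result.

**Theorem 4.4.** *Fix $n\ge2$, constants $\rho,\sigma,\varepsilon$ as in (3) and (4), and a continuous invariant rule. The following statements are equivalent.*

(i) *Every run of the modified BFGS method converges whenever (C) holds.*

(ii) *The rule is $u=y_k$.*

*If (ii) fails, there are a convex $C^\infty$ function with bounded level sets and a run with $B_0=I$ whose iterates tend to a nonstationary point.*

**Proof.** Theorem 3.2(a) shows that (ii) implies (i).

Suppose that $h\not\equiv0$. The function $\tau$ in (8) is continuous on $\mathcal D$ and vanishes at $(0,\frac12)$. The factor $\beta-1$ vanishes only on a line, whose complement is dense in $\mathcal D$. Hence $\tau\neq0$ at some point of $\mathcal D$. On the segment joining this point to $(0,\frac12)$, the variable $\lambda$ is bounded and $\tau$ takes arbitrarily small nonzero values. Some point therefore satisfies (13), and Lemma 4.3 gives an example in the plane.

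For $n>2$, add the squares of the remaining variables to $f$, start those variables at zero, and take $B_0$ block diagonal. By invariance, a linear change of variables then makes $B_0=I$. □

The choice $u=g_{k+1}$ is undefined at $\lambda=0$, so Theorem 4.4 does not apply to it directly. It is covered by the next result, which also shows that clipping the correction does not help.

**Corollary 4.5.** *Let $u=c_0g_k+c_1g_{k+1}$ with constants satisfying $c_0+c_1\neq0$, and let $\bar\epsilon>0$. For all $\rho,\sigma,\varepsilon$ as above and all $n\geq2$, there is an example as in Theorem 4.4 in which, for every $k$,*

$$\delta_k^{\mathrm T}u\ne0,\qquad |g_{k+1}^{\mathrm T}\delta_k|\le\bar\epsilon\,|g_k^{\mathrm T}\delta_k|,\qquad 0\le\theta_k\le\bar\epsilon\,\delta_k^{\mathrm T}y_k.$$

*In particular, safeguard (4) is never active.*

**Proof.** The function (9) is finite and nonzero for all small $\lambda\ne0$. Fix such a $\lambda_*>0$ and let $\pi_*$ decrease towards $(1+\lambda_*)/2$. Then $\theta/\delta^{\mathrm T}y$ tends to zero through positive values, and $\tau_*$ tends to zero through nonzero values. Apply Lemma 4.3 and finish as in Theorem 4.4. □

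## 5. Examples with exact line searches

The step lengths in Section 4 were chosen as part of the construction. We now remove this freedom by requiring exact line searches, and take $n=2$.

Here $\lambda_k=0$. For any symmetric positive-definite $B_{k+1}$ satisfying $B_{k+1}\delta_k=\hat y_k$,

$$\hat y_k^{\mathrm T}s_{k+1}=-\delta_k^{\mathrm T}g_{k+1}=0,\qquad \hat y_k=\beta_k(y_k+\tau_kg_{k+1}). \tag{16}$$

This determines the next search line, so the iterates do not depend on the update. The results below thus apply equally to the modified BFGS, DFP and Hoshino methods. When the safeguard is inactive, $\beta_k=6\pi_k-2>0$, so (3) holds for every $\rho\le\frac13$.

Our first example is the convex polynomial

$$f(\xi,\eta)=\tfrac14(\xi^2+\eta^2)^2+\eta. \tag{17}$$

Its minimizer is $(0,-1)^{\mathrm T}$, and its Hessian is positive definite everywhere except at the origin. The next theorem therefore shows that the definiteness assumption in Theorem 3.2(c) cannot be dropped even at a single point.

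**Theorem 5.1.** *Let $h$ be a nonzero constant. There is an $\varepsilon_h>0$ such that, for $\varepsilon\le\varepsilon_h$ and suitable $x_0$ and $B_0$, the iterates generated on (17) with exact line searches tend to the origin, where the gradient is $(0,1)^{\mathrm T}$. The safeguard is never active. For $u=g_k$, one may take $\varepsilon_{-1}=0.02$.*

**Proof.** For $\xi_k\ne0$, rescale the variables and the objective by

$$\xi_k^{-4}f(\xi_kX,\ \xi_k^4W)=W+\tfrac14(X^2+\zeta W^2)^2,\qquad \zeta=\xi_k^6.$$

In these variables the current point is $(1,w)^{\mathrm T}$. Let the search line have normal $(\gamma,1)^{\mathrm T}$, and let $X=r$ at the stationary point on this line. By invariance and (16), one iteration followed by rescaling is the map

$$w_+=\frac{w+\gamma(1-r)}{r^4},\qquad \gamma_+=\frac{\hat y^{(1)}}{r^3\hat y^{(2)}},\qquad \zeta_+=r^6\zeta, \tag{18}$$

where $\hat y^{(1)},\hat y^{(2)}$ are the components of $\hat y$ in the variables $(X,W)$. We first study (18) without the safeguard.

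At $\zeta=0$ we have $r^3=\gamma$, $\delta^{\mathrm T}y=(1-r)(1-r^3)$ and $\theta=-\frac32(1-r)^3(1+r)$. Hence

$$\beta=\frac{5r^2+2r-1}{2(1+r+r^2)},\qquad \tau=\frac{-3h(1-r^2)}{5r^2+2r-1},\qquad \gamma_+=1-\frac{1-\gamma}{\tau\gamma}.$$

Let $r_\pm=(-1\pm\sqrt6)/5$ be the zeros of $5r^2+2r-1$. If $h<0$, then $\tau r^3$ takes every positive value on $(r_+,1)$. If $h>0$, it does so on $(-1,r_-)$. Choose $r_*$ in the relevant interval with $\tau r_*^3=1$. Then $\beta(r_*)>0$, and

$$w_*=\frac{r_*^3(1-r_*)}{r_*^4-1},\qquad \gamma_*=r_*^3,\qquad \zeta_*=0$$

is a fixed point of (18). At this point the second derivative along the search line is $3r_*^2>0$, and $\hat y^{(2)}=\beta\tau\ne0$. By the implicit function theorem, (18) is smooth in a full neighbourhood of the fixed point.

We use the stable manifold theorem in the following form (see [5, Section 5]). A smooth map has, through any fixed point, a $C^1$ manifold tangent to the sum of the generalized eigenspaces of its derivative for eigenvalues of modulus less than one. Orbits starting on this manifold close enough to the fixed point stay close and tend to it.

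The last row of the derivative of (18) is $(0,0,r_*^6)$, and $0<r_*^6<1$. The stable manifold is therefore not tangent to the plane $\zeta=0$, and it contains points with $\zeta>0$ arbitrarily close to the fixed point. Take such a point and set $\xi_0=\zeta^{1/6}$ and $\eta_0=\xi_0^4w$. Choose a positive-definite $B_0$ that gives the descent direction along the prescribed line.

Since (17) is strictly convex, the stationary points used in (18) are the exact line minimizers. Along the orbit, $\zeta_k\to0$ and $w_k$ is bounded, so $x_k\to0$. For any $\varepsilon_h<\beta(r_*)$, the safeguard is inactive if the orbit starts close enough to the fixed point.

For $h=-1$, the equation $\tau r_*^3=1$ gives $\beta(r_*)=r_*^3/(1+r_*^3)$. This exceeds $0.02$ because $r_*>r_+>0.289$. □

Theorem 5.1 provides particular starting data. On another convex function, the failure of $u=g_k$ survives all small perturbations of $x_0$ and $B_0$.

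**Theorem 5.2.** *Let $u=g_k$ and $\varepsilon\le\frac15$. There are a convex $f\in C^\infty(\mathbb R^2)$ with bounded level sets and a nonempty open set of pairs $(x_0,B_0)$ from which the iterates generated with exact line searches tend to a nonstationary point. The safeguard is never active.*

**Proof.** We again use (10). An exact search along a line with normal $(m,1)^{\mathrm T}$ ends where $\varphi'=m$. With $h=-1$ and the safeguard inactive, (16) therefore gives

$$q_{k+2}=q_{k+1}+\Gamma(\pi_k)(q_{k+1}-q_k),\qquad \Gamma(\pi)=\frac{6\pi-2}{3-6\pi}. \tag{19}$$

We construct one convergent orbit of (19), and choose $\varphi''$ near its points so that the orbit attracts its neighbours.

Choose $\gamma\in(\frac14,\frac13)$ and $c>0$ such that

$$c=\frac{\gamma(5+3\gamma)}{2+3\gamma}=\frac{2+4\gamma+3\gamma^2}{(1+\gamma)(4+3\gamma)}. \tag{20}$$

This is possible because the two fractions are $\frac{23}{44}<\frac{51}{95}$ at $\gamma=\frac14$, and $\frac23>\frac{11}{20}$ at $\gamma=\frac13$. Put $\bar\pi=(2+3\gamma)/(6+6\gamma)$. Then

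$$\Gamma(\bar\pi)=\gamma,\qquad \Gamma'(\bar\pi)=6(1+\gamma)^2,\qquad 6\bar\pi-2=\frac{\gamma}{1+\gamma}>\frac15.$$

For an integer $k_0\geq1$ to be fixed below, set

$$\bar\ell_k=(k+k_0)^{-2},\qquad \bar\xi_k=\sum_{i<k}\bar\ell_i,\qquad \bar q_k=\sum_{i<k}\gamma^i.$$

At each $\bar\xi_k$, place a bump of radius $\omega\bar\ell_k$ and height $\gamma^k/(c\bar\ell_k)$. These bumps put a mass of at most $4\omega\gamma^k/c$ into $[\bar\xi_k,\bar\xi_{k+1}]$. In that interval, add one more bump of radius $\omega\bar\ell_k$ so that the total mass is $\gamma^k$ and the centre of mass is $\bar\xi_k+\bar\pi\bar\ell_k$. For a small $\omega$ independent of $k$ and $k_0$, all supports are disjoint.

Let $\varphi''$ be the sum of these bumps, with $\varphi'(0)=0$. Lemma 4.1 applies because the masses decay geometrically and the radii only polynomially. By construction,

$$\varphi'(\bar\xi_k)=\bar q_k,\qquad \varphi(\bar\xi_k)-\varphi(\bar\xi_{k+1})+\bar q_{k+1}\bar\ell_k=\bar\pi\gamma^k\bar\ell_k.$$

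Now consider iterates with $\xi_k=\bar\xi_k+c\bar\ell_kz_k$ and $|z_k|<\omega/(2c)$. In this range $\varphi$ is exactly quadratic, and $q_k=\bar q_k+\gamma^kz_k$. Write $z=z_k$, $z'=z_{k+1}$ and $r=\bar\ell_{k+1}/\bar\ell_k$. If step $k$ is exact, then

$$\pi_k=\frac{\varphi(\xi_k)-\varphi(\xi_{k+1})+q_{k+1}(\xi_{k+1}-\xi_k)}{(q_{k+1}-q_k)(\xi_{k+1}-\xi_k)}
=\frac{\bar\pi-cz+\gamma z'+\frac12cz^2-c\gamma zz'+\frac12cr\gamma z'^2}{(1-z+\gamma z')(1-cz+crz')}.$$

Thus (19) becomes

$$\gamma^2z_{k+2}=\Phi(z,z',r):=\gamma z'-\gamma+\Gamma(\pi_k)(1-z+\gamma z').$$

The function $\Phi$ is independent of $k$ and $k_0$, is smooth near $(0,0,1)$, and satisfies $\Phi(0,0,r)=0$. At $z=z'=0$,

$$\frac{\partial\Phi}{\partial z}=2+4\gamma+3\gamma^2-(1+\gamma)(4+3\gamma)c,\qquad \frac{\partial\Phi}{\partial z'}=(1+\gamma)\big[\gamma(5+3\gamma)-(2+3\gamma)cr\big].$$

By (20), both derivatives vanish at $r=1$. Take $k_0$ large, so that all ratios $\bar\ell_{k+1}/\bar\ell_k$ are close to $1$. There is then a $\bar z\in(0,\omega/(2c))$ such that $|z_k|,|z_{k+1}|<\bar z$ implies

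$$|z_{k+2}|\le\tfrac12\max\{|z_k|,|z_{k+1}|\},\qquad 6\pi_k-2>\tfrac15.$$

By induction, if $|z_0|,|z_1|<\bar z$, the safeguard is never active and all iterates stay in the quadratic pieces. Each line minimizer is unique because $\varphi''>0$ on those pieces.

The conditions $|\eta_0|<1$ and $|z_0|,|z_1|<\bar z$ define an open set of pairs $(x_0,B_0)$. It is nonempty, since at $x_0=0$ the descent direction $(1,-1)^{\mathrm T}$ gives $z_0=z_1=0$. For all these runs $q_k$ is uniformly bounded and $|\xi_{k+1}-\xi_k|=\mathrm O(\bar\ell_k)$. The iterates therefore converge and remain in one fixed ball. Apply Lemma 4.1 on a larger ball. At every limit point, the second component of the gradient is $1$. □

Both theorems cover the constants used in the experiments of [15]. Table 1 summarizes the conclusions for the four choices named there.

**Table 1.** The modified BFGS method under assumption (C)

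| $u$ | Invariant | Every run converges | Result |
|---|---|---|---|
| $\delta_k$ | no | yes | Theorem 3.2(b) |
| $y_k$ | yes | yes | Theorem 3.2(a) |
| $g_k$ | yes | no | Corollary 4.5, Theorems 5.1 and 5.2 |
| $g_{k+1}$ | yes | no | Corollary 4.5 |

Theorem 4.4 thus justifies the recommendation of Zhang and Xu: among continuous rules based on the current step, gradients and function values, invariance and global convergence together force $u=y_k$. The classification does not cover rules or safeguards that depend in addition on $B_k$, on $\alpha_k$ or on earlier iterations.
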